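# Minimax Regret for Long-Run Average Cost with Known Dynamics and Observed Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation-based reinforcement learning avoids the transition probabilities of a Semi-Markov Decision Problem, but it needs the distribution of the random inputs that drive the simulator. This paper determines what it costs not to know that distribution. The system is finite, its logic is known, and its inputs are independent, identically distributed and observed. Costs are bounded, and sojourn times are bounded above and away from zero. A controller makes $n$ decisions along one trajectory, with $A$ actions. We bound its regret by the bias span $H$ and the *memory* of a single comparison policy, plus a cost for restarts. No bound depends on the number of random variables in the system.

At a fixed confidence level, a weakly communicating problem with $S$ states has regret $O(\sqrt{Hn\log(SAH)})$. With a reset action, the regret is $O((H^2n^2\log A)^{1/3})$ however large $S$ is. If an optimal policy regenerates or coalesces within $m$ decisions, the regret is $O(m\sqrt{n\log A})$ for every $S$, plus a term of order $A^m$ up to factors polynomial in $m\log A$ and $\log n$. A reset action removes that term. Matching lower bounds, including the term $A^m$, hold for $A\ge3$ in stated ranges of large parameters. The controller is given $n$ and the bounds $H$ or $m$, and it is not computationally efficient.

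Keywords: Semi-Markov Decision Problems, Reinforcement Learning, Input Modeling, Minimax Regret.

## 1 Introduction

Decision problems in maintenance, inventory and queueing are often Semi-Markov Decision Problems (SMDPs) with a long-run average cost criterion. Two obstacles limit the use of dynamic programming on them. The state space is very large, which is the *curse of dimensionality*. The transition probabilities are hard to derive, which is the *curse of modeling*.

Gosavi [10] argued that reinforcement learning (RL) relieves both, because a simulator is easy to write even when many random variables interact. He also noted that the simulator must be given the distributions of those variables. In practice the logic of a system is usually known, while the distributions of its demands, lifetimes and repair times must be learned by watching it. The two curses could therefore return as a demand for data. We ask whether they do.

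The average cost criterion adds a difficulty of its own. The data are the inputs that have driven the system so far, so the current state can depend on all of them. A system with a long memory can move to a state about which the data say nothing. In an episodic problem the scheduled restarts erase this memory, but on a single trajectory nothing need do so.

We offer two contributions. The first is a regret bound, Theorem 2, governed by the memory of one comparison policy. Memory is the information needed to describe that policy's state to someone who has seen the inputs. The second is the resulting set of minimax rates. In the table, $H$ bounds the span of the optimal value function. A policy *renews in time $m$* if, within $m$ decisions and with probability at least $1/2$, it returns to a fixed state or makes two copies of the system merge.

| | Assumption | Regret after $n$ decisions |
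|---|---|---|
| (a) | Weakly communicating, $S$ states | $\sqrt{Hn\log(SAH)}$ |
| (b) | Weakly communicating, with a reset action; any $S$ | $(H^2n^2\log A)^{1/3}$ |
| (c) | An optimal policy renews in time $m$, and either there is a reset action or every policy returns to the fixed state in time $m$; any $S$ | $m\sqrt{n\log A}$ |
| (d) | An optimal policy renews in time $m$; any $S$ | $m\sqrt{n\log A}+A^m$ |

These rates assume the model of Section 3.1, a fixed confidence level and a fixed lower bound on sojourn times. They are capped at $n$. They are sharp up to constants for $A\ge3$ and the parameter ranges of Theorem 5. The exception is the term $A^m$, which is sharp up to factors polynomial in $m\log A$ and $\log n$.

Thus, as far as data are concerned, the number of random variables costs nothing and the number of states costs at most its logarithm. The results make no claim about computation.

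Section 2 reviews earlier work, and Section 3 sets up the model. The algorithm appears in Section 4. Section 5 contains the assumptions and two general lemmas, and Section 6 proves the upper bounds. The lower bounds are in Section 7. Section 8 examines the usual practice of fitting the inputs and solving the simulator. Section 9 concludes.

## 2 Overview of the Related Literature

Average cost RL for Markov Decision Problems (MDPs) was put on a firm footing by Abounadi, Bertsekas and Borkar [2]. Algorithms for SMDPs were proposed in [6] and [10], and Yu, Wan and Sutton [26] prove convergence in the weakly communicating case. When the dynamics are unknown, the minimax regret is of order $\sqrt{HSAn}$ up to logarithms [12], [3]. See [9] for SMDPs.

With independent simulation of each state-action pair, about $H/\epsilon^2$ samples per pair give an $\epsilon$-optimal policy. Zurek and Chen [28] prove such a bound and also compete with arbitrary policies of small span. Model-free methods are developed in [27], [29] and [20]. Analyses that rest on union bounds over pairs can be run on shared inputs, and the latest of them may give row (a) for MDPs up to further logarithms; we have not checked this. Such bounds retain a dependence on $S$, so they do not give rows (b)–(d).

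The closest model is that of Wan, Sinclair, Shah and Wainwright [25]. For known dynamics and observed inputs, they show that the minimax regret of an episodic problem grows as the square root of an effective dimension of the input. Our bounds involve no such dimension. Related models with exogenous components are treated in [16] and [21], and limit theorems for fitted input distributions are proved in [17]. Guarantees free of the number of states go back to sparse sampling [14] and scenario reuse [19], for discounted problems. Abbasi-Yadkori et al. [1] handle a single trajectory with fully observed, even adversarial, transitions. They assume uniform mixing, and their bound involves the logarithm of the number of policies, which is $S\log A$. We know of no earlier minimax rates for average cost control that are free of both the state space and the input space.

The proof borrows several ideas:

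- Posterior sampling is analyzed through information, as in Russo and Van Roy [23], and the prior is removed by minimax duality, as in [4].
- Conditioning on a well-chosen prefix of the data is the device of the pinning lemma [18].
- A process is replaced by a Markov process with the same marginals, following Derman and Strauch [7].
- Costs are split into forward and backward martingales, following Lyons and Zheng [15].
- Lemma 2 is a simple form of the subadditivity of Hellinger distance [13].

Bounding information by memory at each step also appears in streaming cryptography [11]. The danger of a question that depends on the data is the subject of adaptive data analysis [8].

## 3 Underlying Framework of Input-Driven Decision Problems

Throughout, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 3.1 SMDPs Driven by Random Inputs

A *system* has finite sets $\mathcal S$, $\mathcal A$ and $\mathcal W$ of states, actions and inputs. Write $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. An input is the vector of all random variables used in one transition. Its components may be dependent, and $\mathcal W$ may be of any size.

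The system starts in a known state $x_1=s$. At the $k$th decision the controller chooses $a_k$ and then observes an input $w_k$. The next state, the cost and the sojourn time are

$$x_{k+1}=f(x_k,a_k,w_k),\qquad g_k=g(x_k,a_k,w_k),\qquad t_k=t(x_k,a_k,w_k).$$

The functions $f,g,t$ are known. The inputs are independent, with a common unknown law $\mu$. For a known $t_0>0$, we assume

$$t_0\le t\le1,\qquad 0\le g\le t. \tag{1}$$

An MDP is the case $t\equiv1$. A *reset action* is a known action that takes every state to $s$. Stationary policies may be randomized.

We call a number $\rho\in[0,1]$ a *price* of time. The net cost $g-\rho t$ lies in $[-1,1]$. The regret against the price $\rho$ is

$$R_n(\rho)=\sum_{k=1}^n(g_k-\rho t_k).$$

#### 3.1.1 The Bellman Optimality Equation

The following result is classical; see [24] and [26].

**Theorem 1:** *In a finite weakly communicating SMDP, the optimal average cost $\rho^*$ does not depend on the initial state, and there is a function $h$ with*

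$$h(x)=\min_a E_{w\sim\mu}\big[g(x,a,w)-\rho^*t(x,a,w)+h(f(x,a,w))\big]\quad\text{for all }x. \tag{2}$$

*A policy that attains the minimum in every state is optimal.*

The problem *has span at most $H$* if (2) has a solution with values in $[0,H]$. We always take $H\ge1$.

Our main theorem uses less than (2). A stationary policy $\pi$ *meets the price $\rho$ with span $H$* if some $h:\mathcal S\to[0,H]$ satisfies

$$E^\pi\big[g_1-\rho t_1+h(x_2)\mid x_1=x\big]\le h(x)\quad\text{for all }x. \tag{3}$$

A policy that meets a price also meets every higher price.

### 3.2 The Memory of a Policy

A *code* $q$ assigns a sub-probability vector $q(\cdot\mid x,v)$ on $\mathcal S$ to each initial state $x$ and each finite string $v$ of inputs. It is fixed in advance and does not depend on $\mu$. Write $w_{<k}=(w_1,\dots,w_{k-1})$. A policy $\pi$ *has memory at most $\ell$* under $\mu$ if

$$E^\pi\big[-\log q(x_k\mid x,w_{<k})\mid x_1=x\big]\le\ell\quad\text{for all }x\text{ and }k. \tag{4}$$

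With the uniform code, every policy has memory at most $\log S$. A policy that forgets its past can have far less. We say that $\pi$ *renews in time $m$* if one of the following holds.

- **(R1)** From every state, $\pi$ reaches $s$ within $m$ decisions with probability at least $1/2$.
- **(R2)** The policy is deterministic, and any two copies of the system that follow $\pi$ with the same inputs meet within $m$ decisions with probability at least $1/2$.

Condition (R1) is a quantitative form of the recurrent-state assumption of [10], imposed on one policy only. Condition (R2) is the coalescence used in exact simulation [22]. It does not require any state to be visited often.

### 3.3 Restart Rules

A *restart rule* of length $K\ge0$ is a known, possibly randomized, way of controlling the system for at most $K$ decisions. It uses nothing from the past except the state in which it begins. It is *$\ell$-clearing* under $\mu$ if there is a measure $\nu$ on $\mathcal S$, of total mass at most $e^\ell$, such that

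$$P(\text{the rule ends in }F\mid\text{it begins in }x)\le\nu(F)+\tfrac12\quad\text{for all }x\text{ and }F\subseteq\mathcal S. \tag{5}$$

The measure $\nu$ may depend on $\mu$ and need not be known. Doing nothing is $(\log S)$-clearing, with $K=0$ and $\nu$ the counting measure. A reset action is $0$-clearing, with $K=1$.

## 4 The New Algorithm

The algorithm works on two time scales. On the fast scale it plays episodes at a fixed price and tries to keep their net cost small. On the slow scale it raises the price when too many episodes fail.

### 4.1 The Episode Rule

Fix a price $\rho$, an initial state $x$, positive integers $L$ and $N$, and a number $\lambda>0$. An *episode rule* receives data $D=(D_1,\dots,D_N)\in\mathcal W^N$ and then makes $L$ decisions from $x$, observing the new inputs as they arrive. The episode *succeeds* if

$$\sum_{i=1}^k(g_i-\rho t_i)\le25\sqrt{HL}\quad\text{for all }k\le L. \tag{6}$$

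Let $\mathcal M(\rho)$ be the set of laws $\mu$ under which some stationary policy of memory at most $\ell$ meets $\rho$ with span $H$. A *scenario* is a pair $\theta=(\mu_\theta,F_\theta)$ with

$$\mu_\theta\in\mathcal M(\rho),\qquad F_\theta\subseteq\mathcal W^N,\qquad\mu_\theta^N(F_\theta)\ge e^{-\lambda}.$$

In scenario $\theta$, the data have the law $\mu_\theta^N$ conditioned on $F_\theta$. The new inputs are independent of the data and have law $\mu_\theta$. A scenario can therefore supply misleading data, provided that such data are not too improbable.

There are finitely many deterministic episode rules. Let $\sigma(\rho,x)$ be a mixture of them that maximizes the infimum, over scenarios, of the probability of success. The maximum exists because this infimum is upper semicontinuous on a simplex. If there is no scenario, any rule will do.

### 4.2 The Price Update

The controller is given $n\ge2$, $\delta\in(0,1)$, $H$, $\ell$, the code, and a restart rule of length $K$. Put

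$$\Lambda=\ell+\log(4AH/\delta),\qquad\bar r=\lceil\log_2n\rceil-1.$$

The first decision is arbitrary. For $r=0,\dots,\bar r$, *epoch* $r$ consists of the decisions $2^r+1,\dots,\min(2^{r+1},n)$. Its parameters are

$$N_r=2^r,\qquad\lambda_r=\Lambda+\bar r-r,\qquad L_r=\Big\lfloor\frac{N_r}{3600\lambda_r}\Big\rfloor,\qquad M_r=\lceil10^6\lambda_r\rceil,$$

$$b_r=2\cdot10^6\big(\sqrt{H\lambda_rN_r}+K\lambda_r\big).$$

The price step $\epsilon_r$ is the least number of the form $2^i$, $i\in\mathbb Z$, that is at least $2b_r/(t_0N_r)$. The steps are nonincreasing in $r$.

The controller keeps a lower estimate $\underline\rho$ of the average cost, initially $0$. If $L_r<H$, the epoch is *idle* and its actions are arbitrary. Otherwise the epoch is *active*. Its data $D$ are the first $N_r$ inputs, and the following steps are repeated until it ends.

1. Set $\rho=\min(1,\underline\rho+\epsilon_r)$.
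2. Run the restart rule, and let $x$ be the state in which it ends.
3. Run $\sigma(\rho,x)$ with parameters $(L_r,N_r,\lambda_r)$, data $D$ and fresh randomization. Stop as soon as (6) is violated.
4. Call Steps 2 and 3 an *attempt*. If $M_r$ attempts have been completed at the present price in this epoch, increase $\underline\rho$ by $\epsilon_r$.

An attempt still in progress at the end of an epoch is abandoned. Failed attempts can be short, so a large number of attempts signals that the price is too low.

## 5 The Information Framework

For probability vectors $p$ and $p'$, let

$$\mathrm{hel}(p,p')=\sum_w\big(\sqrt{p(w)}-\sqrt{p'(w)}\big)^2.$$

We write $\mathrm{KL}$ for relative entropy, $\mathrm{Ent}$ for entropy and $I$ for mutual information. The standard facts we use are listed in the Appendix.

### 5.1 Assumptions

The main theorem concerns a law $\mu$ and a price $\rho^\circ\in[0,1]$, both unknown to the controller, that satisfy the following.

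1. Some stationary policy of memory at most $\ell$ meets $\rho^\circ$ with span $H$.
2. The restart rule is $\ell$-clearing.

The first assumption concerns one policy, which need not be optimal. The second prevents the state at the start of an episode from depending too strongly on the data.

### 5.2 Two Lemmas

The first lemma says that a short message about the input law is of little use in predicting the next input, once a suitable prefix of the data has been seen.

**Lemma 1:** *Let $\theta$, $D=(D_1,\dots,D_N)$, $V$, $U$ and $w$ take finitely many values. Suppose that, given $\theta$, the three blocks $D$, $(V,U)$ and $w$ are independent, $w$ has law $\mu_\theta$, and the law of $D$ has relative entropy at most $\lambda$ with respect to $\mu_\theta^N$. Suppose also that $\mathrm{Ent}(U\mid V)\le\lambda$. Then, with $G^j=(D_1,\dots,D_j,V)$,*

$$\sum_{j=0}^{N-1}E\,\mathrm{hel}\big(P(w\in\cdot\mid G^j,U),\,P(w\in\cdot\mid G^j)\big)\le9\lambda.$$

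**Proof:** For each $j$, consider four random laws on $\mathcal W$:

$$p_1=P(w\in\cdot\mid G^j,U),\qquad p_2=P(D_{j+1}\in\cdot\mid G^j,U),$$

$$p_3=P(D_{j+1}\in\cdot\mid G^j),\qquad p_4=P(w\in\cdot\mid G^j).$$

Since $\sqrt{\mathrm{hel}}$ is a metric and $\mathrm{hel}\le\mathrm{KL}$,

$$\mathrm{hel}(p_1,p_4)\le3\big[\mathrm{KL}(p_2\|p_1)+\mathrm{KL}(p_2\|p_3)+\mathrm{KL}(p_3\|p_4)\big].$$

The middle term has expectation $I(U;D_{j+1}\mid G^j)$. By the chain rule, these expectations sum over $j$ to $I(U;D\mid V)\le\lambda$.

The laws $p_2$ and $p_1$ are mixtures over $\theta$, with the same weights, of $P(D_{j+1}\in\cdot\mid\theta,D_1,\dots,D_j)$ and $\mu_\theta$. The same is true of $p_3$ and $p_4$. By joint convexity, each outer term has expectation at most

$$E\,\mathrm{KL}\big(P(D_{j+1}\in\cdot\mid\theta,D_1,\dots,D_j)\,\big\|\,\mu_\theta\big).$$

By the chain rule, these quantities also sum to at most $\lambda$. *Q.E.D.*

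**Lemma 2:** *Let $\tilde P$ and $\hat P$ be laws of a finite sequence of finitely valued variables. Let $\tilde p_i$ and $\hat p_i$ be their conditional laws for the $i$th variable given the earlier ones. Suppose that $\tilde E\sum_i\mathrm{hel}(\tilde p_i,\hat p_i)\le1/400$. Then every event of $\tilde P$-probability at least $0.8$ has $\hat P$-probability at least $1/6$.*

**Proof:** Work under $\tilde P$. Let $\eta_i=\sqrt{\hat p_i/\tilde p_i}-1$, evaluated at the realized $i$th variable. Given the past, $\eta_i$ has mean $-\frac12\mathrm{hel}(\tilde p_i,\hat p_i)$ and second moment at most $\mathrm{hel}(\tilde p_i,\hat p_i)$. Hence

$$\tilde E\sum_i\eta_i^2\le\frac1{400},\qquad\tilde E\Big|\sum_i\eta_i\Big|\le\frac1{20}+\frac1{800}.$$

By Markov's inequality, both $\sum\eta_i^2$ and $|\sum\eta_i|$ are at most $1/4$ outside a set of probability $0.215$. In that case $|\eta_i|\le1/2$, so $\log(1+\eta_i)\ge\eta_i-\eta_i^2$. The likelihood ratio $\prod_i(1+\eta_i)^2$ is then at least $1/e$. The event therefore has $\hat P$-probability at least $(0.8-0.215)/e>1/6$. *Q.E.D.*

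## 6 Regret Analysis of the New Algorithm

The central result of the paper is the following.

**Theorem 2:** *Under (1) and the assumptions of Section 5.1, the algorithm of Section 4 satisfies, with probability at least $1-\delta$,*

$$R_n(\rho^\circ)\le\frac C{t_0}\Big[\sqrt{Hn\Lambda}+K(\Lambda+\log n)\log n\Big],\qquad\Lambda=\ell+\log\frac{4AH}\delta.$$

*If $K\le H$, the second term in the brackets may be omitted.*

### 6.1 Proof

Most of the work lies in a statement about a single episode.

**Theorem 3:** *Suppose that $\lambda\ge\ell+\log(2AH)$, $L\ge H$ and $N\ge3600L\lambda$. Fix $x$ and $\mu\in\mathcal M(\rho)$. Outside a set of data of $\mu^N$-probability at most $e^{-\lambda}$, the rule $\sigma(\rho,x)$ succeeds with conditional probability at least $1/6$.*

To prove it, we fix a finitely supported prior on the scenarios. Sections 6.1.1–6.1.3 construct a rule that succeeds with probability at least $1/6$ under that prior. Section 6.1.4 removes the prior.

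#### 6.1.1 A Teacher and an Imitator

For each scenario $\theta$, choose a policy $\pi_\theta$ and a function $h_\theta$ that satisfy (3) and (4). The *teacher's law* $P$ is defined by the following experiment. Draw $\theta$ from the prior, and draw $D$ as the scenario prescribes. Independently of $D$ given $\theta$, run $\pi_\theta$ from $x$ for $L$ decisions with inputs of law $\mu_\theta$. Put

$$h_k=h_\theta(x_k),\qquad z_k=\lfloor h_k\rfloor,\qquad U_k=(x_k,z_k,a_k).$$

The label $z_k$ takes at most $2H$ values. By (4) and Gibbs' inequality,

$$\mathrm{Ent}(U_k\mid w_{<k})\le\ell+\log(2AH)\le\lambda.$$

Apply Lemma 1 with $V=w_{<k}$, $U=U_k$ and $w=w_k$, and sum over $k\le L$. It follows that there is a single $j<N$ such that, with $G_k=(D_1,\dots,D_j,w_{<k})$,

$$\sum_{k=1}^LE\,\mathrm{hel}\big(P(w_k\in\cdot\mid G_k,U_k),\,P(w_k\in\cdot\mid G_k)\big)\le\frac{9L\lambda}N\le\frac1{400}. \tag{7}$$

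Fix this $j$, and let $Y_k=(G_k,x_k,z_k)$. The *imitator* is the following episode rule. It first draws a label $z_1$ from $P(z_1\in\cdot\mid G_1)$. At decision $k$ it does three things:

1. It draws $a_k$ from $P(a_k\in\cdot\mid Y_k)$.
2. It observes $w_k$, and the system moves to $x_{k+1}=f(x_k,a_k,w_k)$.
3. It draws $z_{k+1}$ from $P(z_{k+1}\in\cdot\mid Y_k,a_k,w_k)$.

Draws are arbitrary when the conditioning event has probability zero.

Let $\hat P$ be the law of $(G_1,z_1,a_1,w_1,\dots,z_{L+1})$ when the imitator plays against the prior. The data and inputs have the same joint law as under $P$, and the imitator uses only past observations and private randomization. So under $\hat P$, the law of $w_k$ given all earlier variables is $P(w_k\in\cdot\mid G_k)$.

#### 6.1.2 An Intermediate Markov Process

Define $\tilde P$ in the same way as $\hat P$, except that $w_k$ is drawn from $P(w_k\in\cdot\mid G_k,U_k)$.

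Let $Z_k=(Y_k,a_k,Y_{k+1})$, which records the $k$th transition. Under $\tilde P$, the sequence $Y_1,Z_1,Y_2,Z_2,\dots$ is a Markov chain. The law of $Y_1$, and the law of $Z_k$ given $Y_k$, are those of the teacher. By induction,

$$\text{each }Z_k\text{ has the same law under }\tilde P\text{ as under }P. \tag{8}$$

The laws $\tilde P$ and $\hat P$ differ only in how the inputs are drawn. By (7) and (8), they satisfy the hypothesis of Lemma 2. It remains to show that success has $\tilde P$-probability at least $0.8$. This needs an argument, because (8) preserves expected costs but does not preserve the law of their sum.

#### 6.1.3 Forward and Backward Martingales

Let $c_k=g_k-\rho t_k$, which is a function of $Z_k$. Use the teacher's law to define

$$\alpha_k=E[h_k\mid Y_k],\qquad\beta_k=E[h_{k+1}\mid Z_k].$$

We regard these as fixed functions of $Y_k$ and $Z_k$. Put

$$\xi_k=c_k+\beta_k-\alpha_k,\qquad\zeta_k=\alpha_{k+1}-\beta_k.$$

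Both are functions of $Z_k$, and

$$\sum_{i\le k}c_i=\sum_{i\le k}\xi_i+\sum_{i\le k}\zeta_i+\alpha_1-\alpha_{k+1}. \tag{9}$$

Under $P$, inequality (3) and the tower property give

$$E[\xi_k\mid Y_k]\le0,\qquad E[\zeta_k\mid Y_{k+1}]=0. \tag{10}$$

The numbers $\alpha_k$ and $h_k$ lie in $[z_k,z_k+1]$. The numbers $\alpha_{k+1}$, $\beta_k$ and $h_{k+1}$ lie in $[z_{k+1},z_{k+1}+1]$. Therefore

$$|\zeta_k|\le1,\qquad|\xi_k|\le|h_{k+1}-h_k|+3.$$

Let $v_k=H-h_k\in[0,H]$. By (3), $E[v_{k+1}-v_k\mid\theta,x_k]\ge-1$. Hence

$$E(v_{k+1}-v_k)^2=Ev_{k+1}^2-Ev_k^2-2E[v_k(v_{k+1}-v_k)]\le Ev_{k+1}^2-Ev_k^2+2H.$$

The sum over $k\le L$ is at most $H^2+2HL\le3HL$. Consequently

$$\sum_{k\le L}E\xi_k^2\le6HL+18L\le24HL,\qquad\sum_{k\le L}E\zeta_k^2\le L. \tag{11}$$

Statements (10) and (11) involve one transition at a time. By (8), they also hold under $\tilde P$, where the Markov property is available in both directions.

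In forward time, the variables $\xi_k-\tilde E[\xi_k\mid Y_k]$ are martingale differences, and they dominate the $\xi_k$. Kolmogorov's inequality gives

$$\tilde P\Big(\max_k\sum_{i\le k}\xi_i>16\sqrt{HL}\Big)\le\frac{24}{256}.$$

In reverse time, the Markov property gives

$$\tilde E[\zeta_k\mid Y_{k+1},Z_{k+1},\dots,Z_L]=\tilde E[\zeta_k\mid Y_{k+1}]=0.$$

Thus $\zeta_L,\zeta_{L-1},\dots,\zeta_1$ are martingale differences. Outside a set of probability $1/16$, every sum $\sum_{i\ge k}\zeta_i$ is at most $4\sqrt L$ in absolute value. Every sum $\sum_{i\le k}\zeta_i$ is then at most $8\sqrt L$.

By (9), with $\tilde P$-probability above $0.8$, all partial sums of the net cost are at most

$$16\sqrt{HL}+8\sqrt L+H\le25\sqrt{HL}.$$

Lemma 2 now shows that the imitator succeeds with probability at least $1/6$.

#### 6.1.4 Removing the Prior

The imitator is a mixture of deterministic episode rules. By von Neumann's minimax theorem, for each finite set of scenarios some mixture succeeds with probability at least $1/6$ in all of them. The mixtures that do so in a given scenario form a closed subset of a simplex. By compactness, one mixture does so in every scenario, and hence so does $\sigma(\rho,x)$.

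Fix $\mu\in\mathcal M(\rho)$. Let $F$ be the set of data for which $\sigma(\rho,x)$ succeeds under $\mu$ with conditional probability below $1/6$. If $\mu^N(F)\ge e^{-\lambda}$, then $(\mu,F)$ is a scenario with success probability below $1/6$, which is a contradiction. This proves Theorem 3. *Q.E.D.*

#### 6.1.5 The Lower Estimate Does Not Overshoot

We claim that, with probability at least $1-\delta$, we have $\underline\rho\le\rho^\circ$ at all times.

Consider an active epoch $r$. A successful attempt takes at least $L_r$ decisions, so the epoch contains at most $N_r/L_r\le7200\lambda_r$ of them. At the price $1$ every episode succeeds, because $g\le t$. Hence no increase of $\underline\rho$ occurs at that price.

During epoch $r$, the estimate $\underline\rho$ is a multiple of $\epsilon_r$. Let $\rho_r^+$ be the least multiple of $\epsilon_r$ that exceeds $\rho^\circ$. This number is not random. The estimate can first exceed $\rho^\circ$ in epoch $r$ only if $\rho_r^+<1$ and $M_r$ attempts are completed at the price $\rho_r^+$.

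Suppose that $\rho_r^+<1$. Then $\mu\in\mathcal M(\rho_r^+)$. Let $\mathcal B$ be the set of states $x$ from which $\sigma(\rho_r^+,x)$, given the data of this epoch, succeeds with probability below $1/6$. By Theorem 3,

$$E\,\nu(\mathcal B)\le e^{\ell-\lambda_r}.$$

So $\nu(\mathcal B)\le1/4$, except with probability $4e^{\ell-\lambda_r}$.

Fix data for which $\nu(\mathcal B)\le1/4$. The inputs of the epoch are independent of these data. By (5), whatever the past, a restart ends outside $\mathcal B$ with probability at least $1/4$. Each attempt at the price $\rho_r^+$, if allowed to finish, therefore succeeds with conditional probability at least $1/24$. By the Chernoff bound, the probability that $M_r$ such attempts contain at most $7200\lambda_r$ successes is at most $e^{-M_r/192}\le e^{-\lambda_r}$.

The probability of an overshoot is thus at most

$$\sum_r5e^{\ell-\lambda_r}\le8e^{\ell-\Lambda}\le\delta.$$

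#### 6.1.6 Adding Up the Regret

Assume that there is no overshoot. Let $d_r=\rho^\circ-\underline\rho\in[0,1]$ at the end of epoch $r$. Let $T_r\le N_r$ be the total sojourn time in that epoch, and let $u_r$ be the number of increases of $\underline\rho$ in it.

In an active epoch, one attempt has net cost at most $K+25\sqrt{HL_r}+1$ at its own price. The attempts made at any one price therefore have total net cost at most $b_r$. At most $u_r+1$ prices are used, and each is at most $\rho^\circ-d_r+\epsilon_r$. So the epoch contributes at most

$$(u_r+1)b_r+(\epsilon_r-d_r)T_r$$

to $R_n(\rho^\circ)$.

We have $u_r\epsilon_r\le d_{r-1}$. Since epoch $r-1$ was complete, also $T_{r-1}\ge t_0N_r/2$. The choice of $\epsilon_r$ then gives $u_rb_r\le d_{r-1}T_{r-1}$ and $\epsilon_rN_r\le4b_r/t_0$. An active epoch therefore contributes at most

$$5b_r/t_0+d_{r-1}T_{r-1}-d_rT_r. \tag{12}$$

An idle epoch has $N_r\le7200H\lambda_r$. It contributes at most

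$$N_r\le2N_r-d_rT_r\le170\sqrt{H\lambda_rN_r}-d_rT_r. \tag{13}$$

Epoch $0$ is idle. When (12) and (13) are summed, each term $d_{r-1}T_{r-1}$ is cancelled by the preceding epoch. Finally,

$$\sum_r\sqrt{H\lambda_rN_r}\le C\sqrt{Hn\Lambda},\qquad\sum_rK\lambda_r\le CK(\Lambda+\log n)\log n.$$

If $K\le H$, then $K\lambda_r\le\sqrt{H\lambda_rN_r}$ in every active epoch, so the second sum is not needed. This proves Theorem 2. *Q.E.D.*

### 6.2 The Four Rates

**Theorem 4:** *Assume (1). In each case below there is a controller, depending only on the system, $n$, $\delta$ and the stated bound $H$ or $m$, for which the inequality holds with probability at least $1-\delta$.*

*(a) If the problem is weakly communicating with span at most $H$, then*

$$R_n(\rho^*)\le\frac C{t_0}\sqrt{Hn\log(4SAH/\delta)}.$$

*(b) If in addition there is a reset action, then*

$$R_n(\rho^*)\le\frac C{t_0}\Big[(H^2n^2\log A)^{1/3}+\sqrt{Hn\log(1/\delta)}\Big].$$

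*(c) Let $\pi$ renew in time $m$, and let $\rho^\pi$ be its average cost. If there is a reset action, or if every stationary policy satisfies (R1), then*

$$R_n(\rho^\pi)\le\frac C{t_0}\Big[m\sqrt{n\log A}+\sqrt{mn\log(1/\delta)}\Big].$$

*(d) If we assume only that $\pi$ renews in time $m$, the bound in (c) holds with the additional term*

$$\frac C{t_0}\,mA^m\big(m\log A+\log(n/\delta)\big)\log n.$$

**Proof:** We need one more lemma.

**Lemma 3:** *There is a code, depending only on the system, for which every policy $\pi$ that renews in time $m$ has memory at most $6m\log A$. Such a policy meets $\rho^\pi$ with span $2m$. If such a policy exists, the following restart rule is $(\log2)$-clearing: take uniformly random actions until $s$ is reached or $2mA^m$ decisions have been made.*

**Proof:** *Memory.* Define $q(\cdot\mid x,w_{<k})$ as a weighted sum of laws. For each $i\in\{0,\dots,k-1\}$ and each origin in $\{x,s\}$, give weight $2^{-i-2}$ to the law of the state reached from that origin by $i$ uniformly random actions with the last $i$ inputs. The weights sum to at most one.

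Let $i_k$ be the least $i$ for which $x_k$ can be reached in this way. Then $i_k\le k-1$, and

$$-\log q(x_k\mid x,w_{<k})\le i_k\log(2A)+\log4.$$

Under (R1), we have $i_k\le i$ whenever $s$ is visited at one of the times $k-i,\dots,k$. Under (R2), we have $i_k\le i$ whenever the trajectory has met a copy started from $s$ at time $k-i$. In both cases $P(i_k>i)\le2^{-\lfloor i/m\rfloor}$. Hence $Ei_k\le2m$, and the memory is at most $2m\log(2A)+\log4\le6m\log A$.

*Span.* The chain of $\pi$ has one recurrent class. Its expected net cost $\phi(x)$ at the price $\rho^\pi$ has stationary mean zero and lies in $[-\rho^\pi,1-\rho^\pi]$. Under (R1), let $h(x)$ be the expected sum of $\phi$ before $s$ is reached, with $h(s)=0$. Under (R2), let $h(x)=\sum_kE[\phi(x_k)\mid x_1=x]$. In each case (3) holds with equality. The expected hitting time, or meeting time, is at most $2m$, so $h$ has span at most $2m$. Adding a constant puts its values in $[0,2m]$.

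*Restart.* Under uniformly random actions, each path of $m$ decisions has at least $A^{-m}$ times its probability under $\pi$. Put $K=2mA^m$, and note that $(1-A^{-m}/2)^{2A^m}\le1/e$.

Under (R1), random play therefore misses $s$ for $K$ decisions with probability at most $1/e$. Under (R2), any two rows of its $m$-step transition matrix have common mass at least $A^{-m}/2$. Any two rows of its $K$-step matrix are then within $1/e$ in total variation. In both cases (5) holds when $\nu$ is the sum of the point mass at $s$ and the $K$-step law of random play from $s$. *Q.E.D.*

For (a), apply Theorem 2 to an optimal policy from Theorem 1, with the uniform code, $\ell=\log S$ and $K=0$.

For (c) and (d), take $H=2m$ and $\ell=6m\log A$. In (c), restart with the reset action, or with at most $m$ random actions stopped at $s$. Then (5) holds with the point mass at $s$, and $K\le H$. In (d), use the restart rule of Lemma 3.

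For (b), put $y=(Hn/\log A)^{1/3}$. If $y<H$, the claimed bound exceeds $n$ and there is nothing to prove. Otherwise let $m=\lceil y\rceil$. Let $\pi$ reset with probability $1/m$ at each decision, and otherwise take a minimizing action in (2). This policy satisfies (R1).

At the price $\rho^*$, the left side of (3) exceeds the right side by at most $(H+1)/m$. Hence $\pi$ meets the price

$$\rho^\circ=\min\{1,\ \rho^*+2H/(mt_0)\}$$

with span $H$; the price $1$ is always met with $h=0$. Apply Theorem 2 with $K=1$ and $\ell=6m\log A$. Since $\log H\le m$, we obtain

$$R_n(\rho^*)\le\frac{2Hn}{mt_0}+\frac C{t_0}\sqrt{Hn\big(m\log A+\log(1/\delta)\big)}.$$

As $y\le m\le2y$, this gives (b). *Q.E.D.*

### 6.3 Some Remarks on the Bounds

- Remark 1: Theorem 2 makes no communication assumption. With the uniform code and $K=0$, it applies to every finite system and every price that some policy meets with span $H$.
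- Remark 2: For SMDPs, [10] recommends starting from a good guess of the optimal average cost. Here the estimate starts at zero. By (12), the cost of correcting a low estimate is offset by the preceding epoch.
- Remark 3: Taking $\delta=1/n$ gives bounds on the expected regret.
- Remark 4: Episodes last about $H/\epsilon^2$ decisions when the target accuracy is $\epsilon$. They can be this long because (7) charges only for the teacher's current state, label and action. It does not charge for the whole sequence of earlier actions.

## 7 Lower Bounds

**Theorem 5:** *There are absolute constants $c,C_0>0$ with the following property. Let $A\ge3$. In each case below there are an MDP and a family of input laws that satisfy the corresponding part of Theorem 4, with $\pi$ optimal in (c) and (d). For every controller, one of these laws gives*

$$P\big(R_n(\rho^*)\ge c\min(n,\Gamma)\big)\ge1/4.$$

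*(a) $\Gamma=\sqrt{Hn\log(SAH)}$, with at most $S$ states, if $H\ge C_0$, $S\ge(AH)^2$ and $n\ge\max\{C_0H,(\log S)^3\}$.*

*(b) $\Gamma=(H^2n^2\log A)^{1/3}$, if $H\ge C_0$ and $n\ge C_0H$.*

*(c) $\Gamma=m\sqrt{n\log A}$, if $m\ge C_0$ and $n\ge C_0m$.*

*(d) $\Gamma=m\sqrt{n\log A}+A^m$, under the conditions of (c).*

The proof uses two systems.

### 7.1 First Case Study: A Tree of Alternatives

Take integers $d\ge1$, $b\ge8$ and $\tau\ge\max(d,b)$, and a number $\epsilon\in(0,1]$. One action is a reset, with cost $1$. The other $A-1$ actions descend a tree of depth $d$ with root $s$, at cost $1/2$ per decision. The tree has $J=(A-1)^d$ leaves.

An input consists of independent bits $w^0,w^1,\dots,w^J$, with $P(w^0=1)=1/\tau$. At leaf $j$, all actions other than the reset have the same effect:

- If $w^0=1$, the cost is $1/2$ and the system returns to $s$.
- If $w^0=0$ and $w^j=0$, the cost is $1$ and the system stays at the leaf.
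- If $w^0=0$ and $w^j=1$, the cost is $1$ and the system *rests*. A rest lasts $b$ decisions at zero cost, unless it is reset, and ends at leaf $j$.

Under $\mu_0$, each of $w^1,\dots,w^J$ has mean $1/b$. Under $\mu_j$, the mean of $w^j$ alone is raised to $(1+\epsilon)/b$. The system is communicating. From any state and under any policy, it reaches $s$ in expected time at most $\max(d,b)+\tau+2\tau\le4\tau$.

**The optimal cost and the span.** Let $h_0=0$ on the tree, and $h_0=-i/2$ when $i$ decisions of rest remain. Define

$$\Delta(x,a)=E\big[g-\tfrac12+h_0(f(x,a,w))\big]-h_0(x),\qquad\kappa=(1-1/\tau)\,\epsilon/2.$$

Under $\mu_j$, direct calculation shows that $\Delta\ge1/2$ for the reset. For the other actions, $\Delta=-\kappa$ at leaf $j$ and $\Delta=0$ everywhere else.

The policy that always heads for leaf $j$ spends an average of $\tau$ decisions there in a cycle of mean length at most $4\tau$. Hence

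$$\kappa/4\le\tfrac12-\rho^*\le\kappa.$$

Let $h$ solve (2) with $h(s)=0$. Then $h-h_0$ solves the Bellman equation with one-step net cost $\Delta+\frac12-\rho^*$. This cost is always at least $-\kappa$, and it is at most $\kappa$ for actions other than the reset. Stopping at $s$ gives $|h-h_0|\le4\tau\kappa$. The span of $h$ is therefore at most

$$b/2+4\tau\epsilon. \tag{14}$$

**The regret.** Suppose that

$$2^{14}b\le n\epsilon^2\le\tfrac b4\log J. \tag{15}$$

Let $V_j$ be the number of decisions made at leaf $j$. Let $\mathcal L_j$ be the likelihood ratio of the first $n$ inputs under $\mu_j$ against $\mu_0$. Then

$$E_0\mathcal L_j^2=\Big(1+\frac{\epsilon^2}{b-1}\Big)^n\le\sqrt J.$$

Since $\sum_jV_j\le n$,

$$\frac1J\sum_jE_jV_j\le\frac nJE_0\max_j\mathcal L_j\le\frac nJ\Big(\sum_jE_0\mathcal L_j^2\Big)^{1/2}\le nJ^{-1/4}.$$

Condition (15) forces $\log J\ge2^{16}$. So for some $j$ we have $P_j(V_j>n/8)\le1/4$.

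Under this law, let $X_n$ be the sum of the centered variables $g_k+h_0(x_{k+1})$, each centered given the past and $a_k$. Each has conditional variance at most $\frac14+\frac2b\cdot\frac{b^2}4\le b$. Thus $X_n\ge-2\sqrt{nb}$ with probability at least $3/4$.

Since $h_0\le0=h_0(s)$, summing the definition of $\Delta$ gives

$$R_n(\rho^*)\ge\kappa n/4-\kappa V_j+X_n.$$

We have $\kappa\ge\epsilon/4$. So with probability at least $1/2$,

$$R_n(\rho^*)\ge\epsilon n/32-2\sqrt{nb}\ge\epsilon n/64. \tag{16}$$

**The parameters for (a).** Take $b=\lfloor H/5\rfloor$ and the largest $d$ with $J\le S/H$. There are at most $(b+2)J\le S$ states, and $J\ge S/(AH)\ge\sqrt S$. Put

$$\epsilon=\min\Big\{1,\sqrt{\frac{b\log J}{4n}}\Big\},\qquad\tau=\lceil b/\epsilon\rceil.$$

The condition $n\ge(\log S)^3$ gives $\tau\ge2\log S\ge d$. By (14), the span is at most $4.5b+4\le H$.

**The parameters for (b).** Keep the same $b$, and put

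$$\epsilon=\min\Big\{1,\Big(\frac{b^2\log(A-1)}{4n}\Big)^{1/3}\Big\},\qquad d=\tau=\lceil b/\epsilon\rceil.$$

The span is again at most $H$.

**The parameters for (c).** Take $b=d=\tau=\lfloor m/8\rfloor$, and define $\epsilon$ by the formula used for (a). By Markov's inequality, every policy satisfies (R1).

In all three cases, the upper inequality in (15) follows from the choice of $\epsilon$. The lower inequality holds once $C_0$ is large: it follows from the bound on $n$ if $\epsilon=1$, and from the size of $b$ or $J$ otherwise. Inequality (16) now proves (a), (b) and (c).

### 7.2 Second Case Study: A System That Remembers the Data

The system used for (c) also satisfies the hypothesis of (d). It therefore suffices to construct another system with regret of order $\min(n,A^m)$, and to use whichever gives the larger bound.

Let $n'=\min\{n,\lfloor A^m/8\rfloor\}$, and take a set of $8n'^2$ *tags*. Each set $E$ of tags has a secret action $\theta_E$. An input consists of a uniformly random tag $e$, together with a table showing $\theta_E$ for every set $E$ that does not contain $e$. The secrets belong to the input law. The system itself only reads the table.

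A state is a pair $(E,i)$ with $0\le i<m$, and $s=(\emptyset,0)$. Suppose that action $a$ is taken and tag $e$ arrives.

- If $e\in E$, the cost is $0$ and the next state is $s$.
- If $e\notin E$ and $a\ne\theta_E$, the cost is $1$ and the next state is $(E\cup\{e\},0)$.
- If $e\notin E$ and $a=\theta_E$, the cost is $0$. The next state is $(E\cup\{e\},i+1)$, or $s$ if $i+1=m$.

The policy that plays $\theta_E$ has zero cost and surely reaches $s$ within $m$ decisions. Thus $\rho^*=0$, the function $h=0$ solves (2), and an optimal policy satisfies (R1).

Draw the secrets independently and uniformly. Until the first return to $s$, the current set $E$ contains every tag seen so far. No earlier table has therefore shown $\theta_E$, and the controller guesses it with conditional probability exactly $1/A$. Up to that return, its guesses can be coupled with independent trials of success probability $1/A$.

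Among the first $n'$ decisions, a tag is repeated with probability at most $1/8$. The trials contain $m$ consecutive successes with probability at most $n'A^{-m}\le1/8$. At least half of the trials fail with probability at least $1/2$. Costs are nonnegative, so $R_n(\rho^*)\ge n'/2$ with probability at least $1/4$. The same holds for some fixed choice of the secrets. This completes the proof of Theorem 5. *Q.E.D.*

Every policy in this system eventually returns to $s$, so the system is weakly communicating. Taking $A^m\ge8n$ shows that a bound on the span alone permits linear regret when the number of states is unrestricted.

## 8 Other Ways of Using the Data

The usual practice is to fit an input distribution, load it into the simulator, and solve the simulated problem by dynamic programming or RL. With the empirical distribution, this procedure has no guarantee free of the size of the system, even when $m=1$.

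**Proposition 1:** *For each $N\ge11$ there is a two-action MDP, in which every policy satisfies (R1) with $m=1$, with the following property. With probability at least $0.9$, every deterministic stationary policy that is optimal for the empirical law of $N$ inputs has true average cost at least $\rho^*+1/4$.*

**Proof:** The states are $s,1,\dots,J$, with $J=3\cdot4^N$. An input consists of independent bits $w^0,\dots,w^J$, each of mean $1/4$.

At $s$, action 1 costs $1/2$ and stays there, while action 2 costs $1$ and moves to state 1. At state $j$, action 1 costs $0$ and stays if $w^j=1$; otherwise it costs $1$ and moves to $s$. Action 2 costs $1$, and moves to $j+1$ if $w^0=1$ and $j<J$; otherwise it moves to $s$.

Every choice except action 1 at $s$ has expected cost at least $3/4$. Hence $\rho^*=1/2$.

With probability at least $1-e^{-3}-(3/4)^N>0.9$, some bit $w^j$ with $j\ge1$ equals one throughout the data, and $w^0$ equals one at least once. In the fitted model, state $j$ can then be reached and held forever at zero cost. Every optimal deterministic stationary policy of that model takes action 2 at $s$. Its true average cost is at least $3/4$. *Q.E.D.*

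On these same systems, Theorem 4(c) gives regret $O(\sqrt n)$ at any fixed confidence level, uniformly in $J$.

## 9 Conclusions

When the logic of a finite SMDP is known and its independent inputs are observed, the regret from not knowing their distribution can be bounded without reference to the size of the input space. The bound is set by the span and memory of one good policy, and by the cost of making the system forget the data. The lower bounds show that these dependences are real. In particular, a reset action can remove a loss that is otherwise exponential in the renewal time.

Four questions remain open. (i) Our controller solves a very large game and has large constants. Can the rates be attained in time polynomial in $S$, $A$ and $n$? (ii) Can they be attained without being given $H$ or $m$? (iii) Does part (d) of Theorem 4 hold when the optimal policy only mixes in total variation? (iv) What changes when sojourn times are unbounded, or when inputs are censored, as machine lifetimes are by preventive maintenance?

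## A Appendix

### A.1 Facts from Information Theory

Relative entropy is jointly convex. Relative entropy and mutual information obey the chain rule, and $I(U;D\mid V)\le\mathrm{Ent}(U\mid V)$. Gibbs' inequality states that $\mathrm{Ent}(U\mid V)\le E[-\log q(U\mid V)]$ for every sub-probability kernel $q$. See [5]. The inequality $\mathrm{hel}(p,p')\le\mathrm{KL}(p\|p')$ follows by applying $-\log y\ge1-y$ to $y=\sqrt{p'/p}$.

### A.2 Two Probability Inequalities

Kolmogorov's inequality states that a square-integrable martingale starting at zero satisfies $P(\max_{k\le L}|X_k|\ge y)\le EX_L^2/y^2$.

The Chernoff bound is used in the following form. If each of $M$ trials succeeds with conditional probability at least $p$ given the past, then the probability of at most $Mp/2$ successes is at most $e^{-Mp/8}$.
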